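# The Price of the Second Player under One-Point Feedback: A Sharp 3/2-Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard one-point gradient-free methods have the same complexity bounds for convex-concave saddle-point problems as for convex minimization. We show that the optimal complexities can differ polynomially, and we find the largest possible difference for smooth problems. Let $N_{\min}$ and $N_{\rm sad}$ be the numbers of noisy function values needed for the two problems, on the same set and at the same accuracy. We prove that $N_{\rm sad}\le C N_{\min}^{3/2}$ in every geometry, with an absolute constant $C$. The exponent is sharp. On the product of an $\ell_1/\ell_2$ ball and a cube, at fixed accuracy, smooth convex minimization takes $\Theta(n)$ values, while even bilinear games take $\Theta(n^{3/2})$. A polynomial gap in the accuracy also appears under Euclidean smoothness of any order $\beta>3$.

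## 1 Introduction

We compare the convex-concave saddle-point problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\varphi(x,y) \tag{1}$$
with the convex problem on the same set,
$$\min_{(x,y)\in\mathcal X\times\mathcal Y} f(x,y). \tag{2}$$
In both cases a method sees only function values, and each value comes with fresh noise. This is one-point feedback. Unlike two-point feedback, it does not allow the noise to be cancelled by subtracting two answers.

Beznosikov, Novitskii and Gasnikov [1] began the study of (1) in this model. Their bounds agree with those then known for (2), including the savings that come from a non-Euclidean geometry. However, they compare upper bounds with upper bounds. This leaves open whether the second player can make the problem harder, and by how much. We answer both questions for smooth problems.

### 1.1 Related works

**Saddle-point problems.** For smooth problems in the $\ell_p$ setup, with $1\le p\le2$ and $1/p+1/q=1$, the bound of [1] is $\tilde{\mathcal O}(n^{1+2/q}\varepsilon^{-3})$. For bounded functions on general sets, self-play with the bandit method of [2] gives $\tilde{\mathcal O}(n^3\varepsilon^{-2})$. Lower bounds are known for exact gradients [3] and exact function values [4]. Without noise, smooth games are harder than smooth minimization because only the latter can be accelerated. In the standard stochastic bounds this affects only lower-order terms. We know of no earlier polynomial separation of the costs caused by one-point noise.

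**One-point minimization.** Rajaraman and Han [5] prove the lower bound $\Omega(\min\{n^{5/2}\varepsilon^{-2},n^2\varepsilon^{-4}\})$ for non-smooth functions on the ball. Obozov, Dvinskikh and Gasnikov [6] extend it to every convex body and prove the upper bound $\tilde{\mathcal O}(n^{2+1/\sqrt2}\varepsilon^{-2})$. They also show that $n^2\varepsilon^{-3}$ is optimal for smooth functions on a high-dimensional Euclidean ball, so no separation is possible there. Higher-order smoothness is treated in [7, 8].

**Linear bandits.** The closest work in technique is that of Maiti, Xu and Jamieson [9]. They describe non-adaptive linear optimization by a Gaussian width and show that adaptivity can save a polynomial factor. We borrow from them the idea of selecting a block by estimating a Euclidean norm. Gaussian smoothing of a support function and its Hessian formula come from [10].

### 1.2 Our contribution

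Let $w$ be the Gaussian width of the geometry, defined in Section 2.

* We give one method that solves (1) in any geometry with $\mathcal O(nw^2\varepsilon^{-3})$ values. It needs smoothness only in the norm generated by the feasible set, and the bound has no logarithmic factors.
* We show that (2) always needs $\Omega((n+w^4)\varepsilon^{-2})$ values. Hence $N_{\rm sad}\le CN_{\min}^{3/2}$.
* We show that this inequality is attained up to a constant at every fixed small accuracy. The hard games are bilinear, and even their matrix is known.
* We separate the two problems under Euclidean higher-order smoothness.

| Case | Geometry | Prob. | Complexity | Reference |
|---|---|---|---|---|
| smooth | $\ell_p$ | SP | $\tilde{\mathcal O}(n^{1+2/q}\varepsilon^{-3})$ | [1] |
| smooth | any | SP | $\mathcal O(nw^2\varepsilon^{-3})$ | Theorem 1 |
| smooth | any | Min | $\Omega((n+w^4)\varepsilon^{-2})$ | Theorem 2 |
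| smooth, fixed $\varepsilon$ | blocks | Min | $\Theta(n)$ | Corollary 2 |
| smooth, fixed $\varepsilon$ | blocks | SP | $\Theta(n^{3/2})$ | Corollary 2 |
| order $\beta>3$ | blocks | Min | $\mathcal O(d^2\varepsilon^{-3-2/(\beta-1)})$ | Theorem 5 |
| order $\beta>3$ | blocks | SP | $\Omega(d^2\varepsilon^{-4})$ | Theorem 5 |

*Table 1. One-point complexity of minimization (Min) and saddle-point (SP) problems. Here $d$ is the size of a block.*

We count oracle calls only. As in [1], the general upper bound uses queries in a Euclidean neighbourhood of the feasible set. The separation between $n$ and $n^{3/2}$ also holds with feasible queries alone. We do not decide whether the two problems differ on the Euclidean ball at high accuracy.

## 2 Preliminaries

### 2.1 Notation

We write $B^m$ for the unit Euclidean ball in $\mathbb R^m$. The vector $e$ is uniform on its sphere, and $G$ is standard Gaussian. The Gaussian width of a set is
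$$w(\mathcal X)=\mathbb E\max_{x\in\mathcal X}\langle G,x\rangle .$$
The letters $c,C$ denote positive absolute constants that may change between occurrences. The constant $C_\beta$ depends only on $\beta$.

**Definition 1 (Geometry).** A geometry is a pair of convex bodies $\mathcal X\subset\mathbb R^{n_x}$ and $\mathcal Y\subset\mathbb R^{n_y}$ containing the origin, with $n_x,n_y\ge2$. Let $\|\cdot\|_{\mathcal X}$ be the norm with unit ball $\operatorname{conv}(\mathcal X\cup-\mathcal X)$. We use linear coordinates in which the minimum-volume ellipsoid around this ball is $B^{n_x}$, and do the same for $\mathcal Y$. Put
$$\mathcal Z=\mathcal X\times\mathcal Y,\qquad n=n_x+n_y,\qquad w=\max\{w(\mathcal X),w(\mathcal Y)\}.$$
For $z=(x,y)$ let $\|z\|=\max\{\|x\|_{\mathcal X},\|y\|_{\mathcal Y}\}$. Dual norms are denoted by $\|\cdot\|_*$.

Such coordinates always exist. For $\ell_p$ balls with $p\le2$ and for the simplex $\{x\ge0:\sum_i x_i\le1\}$, they are the usual ones.

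### 2.2 Settings and assumptions

**Assumption 1 (Oracle).** A method may query any point of $\mathcal Q=2B^{n_x}\times2B^{n_y}$. It receives $\tilde\varphi(z)=\varphi(z)+\xi$, where $\xi\sim\mathcal N(0,1)$ is drawn independently for each call. The notation $\tilde f$ has the same meaning.

**Assumption 2 (Smoothness).** The objective is continuously differentiable on $\mathcal Q$, and
$$\|\nabla\varphi(z)\|_*\le1\quad(z\in\mathcal Z),\qquad \|\nabla\varphi(z)-\nabla\varphi(z')\|_*\le\|z-z'\|\quad(z,z'\in\mathcal Q).$$

Since $\|z\|_2\le\sqrt2\|z\|$, the Euclidean versions of these conditions imply them up to a factor of two.

We measure the error in (1) by the duality gap
$$\varepsilon_{sad}(x,y)=\max_{y'\in\mathcal Y}\varphi(x,y')-\min_{x'\in\mathcal X}\varphi(x',y).$$

**Definition 2 (Complexities).** Consider randomized adaptive methods that make at most $N$ calls and return a point $\hat z\in\mathcal Z$.

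* $N_{\rm sad}(\varepsilon)$ is the least $N$ for which some method has $\mathbb E\,\varepsilon_{sad}(\hat z)\le\varepsilon$ for all convex-concave $\varphi$ on $\mathcal Q$ satisfying Assumption 2.
* $N_{\min}(\varepsilon)$ is the least $N$ for which some method has $\mathbb Ef(\hat z)-\min_{\mathcal Z}f\le\varepsilon$ for all convex $f$ on $\mathcal Q$ satisfying Assumption 2.

Throughout, $0<\varepsilon\le1/400$.

## 3 Theoretical results

The proofs of the lemmas and theorems are in the Appendix.

### 3.1 Smooth case: arbitrary geometry

**Gradient estimate.** Let $\mathcal X\subset\mathbb R^m$ be either of the two bodies. For a function $f$ on $2B^m$, define
$$U=\tilde f(x+\tau e)-\tilde f(x-\tau e),\qquad g=\frac{m}{2\tau}\,U e. \tag{3}$$
Let $\hat f(x)$ be the average of $f$ over $x+\tau B^m$.

The perturbation $\tau e$ can have $\|\cdot\|_{\mathcal X}$-norm of order $\tau\sqrt m$, so a direct use of Assumption 2 would lose a factor of $m$. The next lemma avoids this loss.

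**Lemma 1.** *Let $f$ be convex on $2B^m$ and satisfy Assumption 2 for the set $\mathcal X$ and its norm. For $x\in\mathcal X$ and $0<\tau\le1/2$,*
$$0\le\hat f(x)-f(x)\le\tau^2/2,\qquad \mathbb Eg=\nabla\hat f(x),\qquad \mathbb EU^6\le C.$$

**Mirror map.** We use the smoothed support function and its Bregman divergence:
$$\Phi_{\mathcal X}(\theta)=\mathbb E\max_{x\in\mathcal X}\langle\theta+G,x\rangle,$$
$$V_\theta(h)=\Phi_{\mathcal X}(\theta+h)-\Phi_{\mathcal X}(\theta)-\langle\nabla\Phi_{\mathcal X}(\theta),h\rangle.$$

**Lemma 2.** *We have $\nabla\Phi_{\mathcal X}(\theta)\in\mathcal X$. Let $U$ be a real random variable, possibly dependent on $e$, whose sixth moment is at most an absolute constant. Then for all $\theta$ and all real $\rho$,*
$$\mathbb E\,V_\theta(\rho Ue)\le C\,w(\mathcal X)\,\rho^2/m.$$

> **Algorithm 1.**
>
> **Input:** $T$, $\tau$. Set $\gamma=\tau/\sqrt{nT}$, $\theta_1=0$, $\vartheta_1=0$.
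>
> **For** $t=1,\dots,T$:
> 1. Set $x_t=\nabla\Phi_{\mathcal X}(\theta_t)$ and $y_t=\nabla\Phi_{\mathcal Y}(\vartheta_t)$.
> 2. Use (3) to form $g_t$ for $\varphi(\cdot,y_t)$ at $x_t$, and $g_t'$ for $-\varphi(x_t,\cdot)$ at $y_t$.
> 3. Set $\theta_{t+1}=\theta_t-\gamma g_t$ and $\vartheta_{t+1}=\vartheta_t-\gamma g'_t$.
>
> **Output:** $\bar z=\frac1T\sum_t(x_t,y_t)$.

**Theorem 1.** *Let $\varphi$ be convex-concave, let Assumptions 1 and 2 hold, and let $0<\tau\le1/2$. Algorithm 1 makes $4T$ calls and satisfies*
$$\mathbb E\,\varepsilon_{sad}(\bar z)\le\tau^2+\frac{Cw\sqrt n}{\tau\sqrt T}.$$
*For quadratic $\varphi$, the term $\tau^2$ can be omitted. In general, the choice $\tau^2=\varepsilon/2$ gives $N_{\rm sad}(\varepsilon)\le Cnw^2\varepsilon^{-3}$.*

The same two parameters bound the cost of minimization from below.

**Theorem 2.** *In every geometry,*
$$N_{\min}(\varepsilon)\ge\frac{\max\{n_x,\,n_y,\,w^4\}}{256\,\varepsilon^2}.$$

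Now factor the upper bound in two ways:
$$\frac{nw^2}{\varepsilon^3}=\frac n{\varepsilon^2}\Big(\frac{w^4}{\varepsilon^2}\Big)^{1/2}=\frac{\sqrt n}{\varepsilon}\Big(\frac n{\varepsilon^2}\cdot\frac{w^4}{\varepsilon^2}\Big)^{1/2}.$$
Together with Theorem 2, this proves the first half of our main result.

**Corollary 1.** *In every geometry and at every accuracy $\varepsilon\le1/400$,*
$$\boxed{N_{\rm sad}\le C\,N_{\min}^{3/2}.}$$
*Moreover, $N_{\rm sad}\le Cn\varepsilon^{-2}N_{\min}^{1/2}$ and $N_{\rm sad}\le C\sqrt n\,\varepsilon^{-1}N_{\min}$.*

### 3.2 Smooth case: the extremal geometry

For $k,d\ge2$, define the *block geometry*
$$\mathcal X=\Big\{(x^1,\dots,x^k)\in(\mathbb R^d)^k:\ \sum_i\|x^i\|_2\le1\Big\},\qquad \mathcal Y=\Big[-\tfrac1{\sqrt k},\tfrac1{\sqrt k}\Big]^k. \tag{4}$$
Both sets are in the position required by Definition 1. This follows from Fact 1 in Appendix A, applied to the coordinate vectors of $\mathcal X$ and the vertices of $\mathcal Y$.

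**Minimization.** A linear function attains its minimum over $\mathcal X$ in a single block. Estimating the norm of one block of a gradient costs about $d$ values, while estimating its direction costs about $d^2$. So a Frank–Wolfe step [11] costs only about $kd+d^2$ values in the variable $x$.

We describe the method for any order of smoothness $\beta\ge2$. Let $l$ be the largest integer strictly below $\beta$.

**Assumption 3 (Order $\beta$).** The function $f$ is $l$ times differentiable. For $z\in\mathcal Z$ and $\|h\|\le1$, the Taylor polynomial $P_z$ of $\nabla f$ of degree $l-1$ satisfies
$$\|\nabla f(z+h)-P_z(h)\|_*\le\|h\|^{\beta-1}.$$

For $\beta=2$ this already follows from Assumption 2.

Let $r$ be uniform on $[-1,1]$. Fix a polynomial kernel $K$ with $\mathbb E[rK(r)]=1$ and $\mathbb E[r^jK(r)]=0$ for $2\le j\le l$; see [7, 1]. Given $\eta\in(0,1/2)$, put
$$\kappa=\max_{[-1,1]}|K|,\qquad \tau=(\eta/\kappa)^{1/(\beta-1)},\qquad \Lambda=5\kappa^2/\tau^2.$$
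A *probe* at $z$ in a direction $a\in\mathcal Z$ is
$$D(a)=\frac{\tilde f(z+\tau ra)-\tilde f(z-\tau ra)}{2\tau}K(r),$$
with a fresh $r$. We write $D_i(e)$ when $a$ equals $e$ in block $i$ and is zero elsewhere.

A *score* of block $i$ is obtained as follows. Draw $R=\lceil\eta^{-2}\rceil$ independent uniform unit vectors $e_1,\dots,e_R\in\mathbb R^d$. Let $\bar D_j$ be the average of $\lceil d\Lambda/\eta^2\rceil$ probes $D_i(e_j)$. The score is
$$\min\Big\{1,\ \Big(\frac dR\sum_{j=1}^R\bar D_j^2\Big)^{1/2}\Big\}.$$

> **Algorithm 2.**
>
> **Input:** $\eta$. Set $z_0=0$ and $T=\lceil1/\eta\rceil$.
>
> **For** $t=0,\dots,T-1$, using probes at $z_t$:
> 1. Select a block $\hat\imath$ by median elimination (Fact 4) on the scores, with accuracy $\eta$ and failure probability $\eta$.
> 2. Let $\hat g^x$ be the average of $\lceil d^2\Lambda/\eta^2\rceil$ independent copies of $d\,D_{\hat\imath}(e)\,e$.
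> 3. Let $\zeta\in[-1,1]^k$ have independent coordinates with density $\cos^2(\pi s/2)$. Let $\hat g^y$ be the average of $\lceil k^2\Lambda/\eta^2\rceil$ independent copies of the vector with coordinates $\pi\sqrt k\,D(0,\zeta/\sqrt k)\tan(\pi\zeta_j/2)$.
> 4. Let $s_t$ minimize $\langle\hat g^x,x^{\hat\imath}\rangle+\langle\hat g^y,y\rangle$ over the points of $\mathcal Z$ whose other $x$-blocks vanish.
> 5. Set $z_{t+1}=z_t+\frac2{t+2}(s_t-z_t)$.
>
> **Output:** $z_T$.

**Theorem 3.** *In the geometry (4), let $f$ be convex and let Assumptions 1–3 hold. Algorithm 2 with $\eta=c\varepsilon$ satisfies $\mathbb Ef(z_T)-\min_{\mathcal Z}f\le\varepsilon$. Its number of calls is at most*
$$C_\beta\,\varepsilon^{-3-\frac2{\beta-1}}\big(d^2+k^2+kd\,\varepsilon^{-5}\big).$$

**Saddle-point problems.** An opponent with only $k$ variables can force the minimizing player to use every block. That player must then learn a constant fraction of all $k$ directions.

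Write $x^i=(u_i,v_i)\in\mathbb R\times\mathbb R^{d-1}$. For unknown signs $s_i\in\{\pm1\}^{d-1}$, let
$$\varphi_s(x,y)=\lambda\sum_{i=1}^k\Big(2\sqrt k\,y_i(u_i-b)-\frac{\langle s_i,v_i\rangle}{\sqrt{d-1}}\Big),\qquad b=\frac1{\sqrt2\,k},\quad\lambda=32\varepsilon. \tag{5}$$

**Theorem 4.** *The games (5) satisfy Assumption 2. A method with expected gap at most $\varepsilon$ on all of them needs at least $2^{-14}k(d-1)^2\varepsilon^{-2}$ calls.*

In the geometry (4) we have $n=k(d+1)$, $w(\mathcal Y)=\sqrt{2k/\pi}$ and
$$c\sqrt d\le w(\mathcal X)=\mathbb E\max_i\|G^i\|_2\le\sqrt d+\sqrt{2\log k}.$$
Thus $w=\Theta(\sqrt d)$ when $k\le d$. Theorems 1–4, with $\beta=2$, now give the second half of the main result.

**Corollary 2.** *Fix $\varepsilon$ and let $2\le k\le d$. In the geometry (4),*
$$N_{\min}=\Theta(d^2),\qquad N_{\rm sad}=\Theta(kd^2).$$
*In particular, for $k=d$,*
$$\boxed{N_{\min}=\Theta(n),\qquad N_{\rm sad}=\Theta(n^{3/2}).}$$

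So all three inequalities of Corollary 1 are sharp in the dimension.

This also determines every intermediate case. Fix $\varepsilon$ and $0<a\le a'$. Geometries of dimension $\mathcal O(n)$ with $N_{\min}=\Theta(n^a)$ and $N_{\rm sad}=\Theta(n^{a'})$ exist if and only if
$$a'\le\min\{3a/2,\ 1+a/2\}.$$
Necessity is Corollary 1. For sufficiency, take $d\asymp n^{a/2}$ and $k\asymp n^{a'-a}$.

For bilinear games in (4) with $k\le d$, Theorem 1 with $\tau=1/2$ and Theorem 4 give $\Theta(kd^2\varepsilon^{-2})$, which is also tight in $\varepsilon$.

**Remark (Feasible queries).** For $\beta=2$ we have $\tau\le\eta$. Replacing $s_t$ by $(1-\tau)s_t$ keeps every query of Algorithm 2 inside $\mathcal Z$. The method then minimizes over $(1-\tau)\mathcal Z$, which costs at most $\tau$ in accuracy. Restricting queries cannot weaken Theorem 4, so the separation persists.

### 3.3 Higher-order smooth case

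Here smoothness is measured in the Euclidean norm, as in [1]. Let $\mathcal F_\beta$ consist of the functions on $\mathcal Q$ whose derivatives of orders $1,\dots,l$ have Euclidean operator norm at most one, and whose $l$-th derivative is $(\beta-l)$-Hölder with constant one.

**Theorem 5.** *Let $\beta>3$. Consider the geometry (4) with $k=\lfloor(256\varepsilon)^{-2}\rfloor$ and $d\ge\varepsilon^{-7}$. Every convex function in $\mathcal F_\beta$ can be minimized to expected accuracy $\varepsilon$ with*
$$C_\beta\,d^2\varepsilon^{-3-\frac2{\beta-1}}$$
*calls. Reaching expected gap $\varepsilon$ for all convex-concave functions in $\mathcal F_\beta$ requires $c\,d^2\varepsilon^{-4}$ calls.*

The kernel method of [1] was analysed only in the Euclidean setup. Theorem 5 shows that, for $\beta>3$, no extension of it to arbitrary geometries can match the optimal complexity of minimization.

## A General facts

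**Fact 1 (John's theorem, in polar form; see [12]).** A symmetric convex body contained in $B^m$ has $B^m$ as its minimum-volume enclosing ellipsoid if and only if it supports a random Euclidean unit vector $a$ with $\mathbb E\,aa^\top=I/m$.

For a body from Definition 1, it follows that
$$\|v\|_2^2=m\,\mathbb E\langle v,a\rangle^2\le m\|v\|_*^2. \tag{6}$$
Each such $a$ satisfies $\max_{x\in\mathcal X}|\langle a,x\rangle|=1$. Hence $\mathcal X$ contains both the origin and a unit vector, and $w(\mathcal X)\ge1/\sqrt{2\pi}$.

**Fact 2 (Concentration on the sphere [13, Section 5.1]).** If $F$ is $\ell$-Lipschitz on the unit sphere of $\mathbb R^m$, then for all real $s$,
$$\mathbb E\exp\big(s(F(e)-\mathbb EF(e))\big)\le\exp(Cs^2\ell^2/m).$$
In particular, $\|F(e)-\mathbb EF(e)\|_{L^6}\le C\ell/\sqrt m$.

**Fact 3 (Divergence theorem).** We have $\nabla\hat f(x)=\frac m\tau\mathbb E[f(x+\tau e)e]$; see [14]. Also, if $F$ has a Lipschitz gradient on $\rho B^m$ and $\operatorname{tr}\nabla^2F\le A$ almost everywhere, then
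$$\mathbb EF(\rho e)\le F(0)+\frac{A\rho^2}{2m}.$$
Indeed, the derivative of the spherical mean at radius $s$ is $s/m$ times the average of $\operatorname{tr}\nabla^2F$ over $sB^m$.

**Fact 4 (Median elimination [15]).** Suppose we can sample from $k$ distributions on $[0,1]$, and let $\eta,\delta\in(0,1/2)$. There is a procedure that uses at most $Ck\eta^{-2}\log(1/\delta)$ samples and, with probability at least $1-\delta$, selects a distribution whose mean is within $\eta$ of the largest.

**Fact 5 (Assouad's argument; compare [16]).** Let $\varphi_s$ be indexed by $s\in\{\pm1\}^J$, and let $s^{(j)}$ be $s$ with its $j$-th sign reversed. Suppose that
$$\sum_j\big(\varphi_s(z)-\varphi_{s^{(j)}}(z)\big)^2\le A\quad\text{for all }s\text{ and all }z\in\mathcal Q.$$
Let a method with $N$ calls return $v\in\mathbb R^J$, and put $H=\#\{j:s_jv_j\le0\}$. If $\mathbb EH\le J/4$ for uniform $s$, then $N\ge J/A$.

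*Proof.* By the chain rule, the Kullback–Leibler divergence between the transcripts under $s$ and $s^{(j)}$, averaged over $s$ and $j$, is at most $NA/(2J)$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $\sqrt{NA/(4J)}$. Therefore
$$\frac14\ge\frac{\mathbb EH}J\ge\frac12\Big(1-\sqrt{\frac{NA}{4J}}\Big).\qquad\square$$

## B Proofs for Section 3.1

**Proof of Lemma 1.** The identity $\mathbb Eg=\nabla\hat f(x)$ follows from Fact 3, and $\hat f\ge f$ follows from convexity.

Take $a$ from Fact 1. Smoothness gives, almost everywhere,
$$\operatorname{tr}\nabla^2f=m\,\m\mathbb E_a[a^\top\nabla^2f\,a]\le m.$$
Apply Fact 3 at each radius up to $\tau$ and average. This gives $\hat f(x)-f(x)\le\tau^2/2$.

For the sixth moment, define on $2B^m$ the function
$$\Psi(v)=f(x+\tau v)-f(x)-\tau\langle\nabla f(x),v\rangle\ge0.$$
It is well defined because $\tau\le1/2$. By Fact 3, $\mathbb E\Psi(e)\le\tau^2/2$. For $v\in B^m$ and $\|h\|_{\mathcal X}\le1$, smoothness gives
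$$0\le\Psi(v-h)\le\Psi(v)-\langle\nabla\Psi(v),h\rangle+\tau^2/2.$$
Thus $\|\nabla\Psi(v)\|_*\le\Psi(v)+\tau^2/2$. By (6), the function $F=\log(\Psi+\tau^2/2)$ is $\sqrt m$-Lipschitz on $B^m$ in the Euclidean norm. Fact 2 and Jensen's inequality yield
$$\mathbb E\Psi(e)^6\le\mathbb E\exp(6F(e))\le C\exp(6\,\mathbb EF(e))\le C\big(\mathbb E\exp F(e)\big)^6\le C\tau^{12}.$$
Finally,
$$U=2\tau\langle\nabla f(x),e\rangle+\Psi(e)-\Psi(-e)+\xi^+-\xi^-,$$
where $\xi^\pm$ are the noises in the two answers. By (6), $\|\nabla f(x)\|_2\le\sqrt m$, so Fact 2 bounds the sixth moment of the first term as well. $\square$

**Proof of Lemma 2.** Write $\Phi=\Phi_{\mathcal X}$ and $w_0=w(\mathcal X)$. Let $x(\theta)$ be the maximizer of $\langle\theta,\cdot\rangle$ over $\mathcal X$, which is unique for almost every $\theta$. The function $\Phi$ is convex and smooth. Differentiating the Gaussian convolution gives
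$$\nabla\Phi(\theta)=\mathbb E\,x(\theta+G)\in\mathcal X,\qquad \nabla^2\Phi(\theta)=\mathbb E[x(\theta+G)G^\top].$$
Consequently,
$$\operatorname{tr}\nabla^2\Phi(\theta)=\mathbb E\langle x(\theta+G),G\rangle\le w_0,\qquad 0\preceq\nabla^2\Phi(\theta)\preceq I,$$
where the second bound uses $\mathcal X\subset B^m$.

Fact 3 now gives $\mathbb EV_\theta(\rho e)\le w_0\rho^2/(2m)$. The function $V_\theta$ is nonnegative and has a 1-Lipschitz gradient. Hence $\|\nabla V_\theta\|_2^2\le2V_\theta$, and $\sqrt{V_\theta}$ is 1-Lipschitz. By Fact 2 and $w_0\ge1/\sqrt{2\pi}$,
$$\|V_\theta(\rho e)\|_{L^2}=\big\|\sqrt{V_\theta(\rho e)}\big\|_{L^4}^2\le Cw_0\rho^2/m. \tag{7}$$

Let $E_0=\{|U|\le1\}$ and $E_j=\{2^{j-1}<|U|\le2^j\}$ for $j\ge1$. Markov's inequality gives $\mathbb P(E_j)^{1/2}\le C8^{-j}$. Since $V_\theta$ is convex and minimal at zero, on $E_j$ we have
$$V_\theta(\rho Ue)\le V_\theta(2^j\rho e)+V_\theta(-2^j\rho e).$$
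The Cauchy–Schwarz inequality and (7) give
$$\mathbb EV_\theta(\rho Ue)\le C\sum_{j\ge0}8^{-j}4^j\,\frac{w_0\rho^2}m\le\frac{Cw_0\rho^2}m.\qquad\square$$

**Proof of Theorem 1.** We first bound the regret of the minimizing player. Write $\Phi=\Phi_{\mathcal X}$ and $f_t=\varphi(\cdot,y_t)$. Let $\mathbb E_t$ denote expectation given the iterations before $t$. Since $y_t\in\mathcal Y$, Lemma 1 applies to $f_t$. Put $\bar g_t=\mathbb E_tg_t=\nabla\hat f_t(x_t)$.

We have $\gamma g_t=\rho U_te_t$ with $\rho=\gamma n_x/(2\tau)$, so $\rho^2/n_x\le1/(4T)$. By Lemmas 1 and 2, for every $\theta$ determined by the past and every $|s|\le2$,
$$\mathbb E_tV_\theta(s\gamma g_t)\le Cw/T. \tag{8}$$

**Step 1.** By definition,
$$\Phi(\theta_{t+1})=\Phi(\theta_t)-\gamma\langle g_t,x_t\rangle+V_{\theta_t}(-\gamma g_t).$$
Also $\Phi(0)\le w$, and $\Phi(\theta)\ge\langle\theta,x\rangle$ for all $x\in\mathcal X$. Summing and using (8), we obtain
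$$\gamma\,\mathbb E\max_{x\in\mathcal X}\sum_t\langle g_t,x_t-x\rangle\le Cw. \tag{9}$$

**Step 2.** To replace $g_t$ by $\bar g_t$ inside the maximum, we use an auxiliary sequence as in [17]. Put
$$\theta'_1=0,\qquad \theta'_{t+1}=\theta'_t+\gamma(g_t-\bar g_t).$$
Convexity, Jensen's inequality and (8) give
$$\mathbb E_tV_{\theta'_t}\big(\gamma(g_t-\bar g_t)\big)\le\tfrac12\mathbb E_tV_{\theta'_t}(2\gamma g_t)+\tfrac12\mathbb E_tV_{\theta'_t}(-2\gamma g_t)\le Cw/T.$$
The increments of $\theta'_t$ have conditional mean zero, so $\mathbb E\Phi(\theta'_{T+1})\le Cw$. Since also $\mathbb E\langle\bar g_t-g_t,x_t\rangle=0$,
$$\gamma\,\mathbb E\max_{x\in\mathcal X}\sum_t\langle\bar g_t-g_t,x_t-x\rangle=\mathbb E\max_{x\in\mathcal X}\langle\theta'_{T+1},x\rangle\le Cw. \tag{10}$$

**Step 3.** By Lemma 1 and convexity of $\hat f_t$, for every $x\in\mathcal X$,
$$f_t(x_t)-f_t(x)\le\langle\bar g_t,x_t-x\rangle+\tau^2/2.$$
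If $\varphi$ is quadratic, then $\hat f_t-f_t$ is constant and the last term is unnecessary. Adding (9) and (10) gives
$$\mathbb E\max_{x\in\mathcal X}\frac1T\sum_t\big(\varphi(x_t,y_t)-\varphi(x,y_t)\big)\le\frac{\tau^2}2+\frac{Cw}{\gamma T}.$$
The same bound holds for the maximizing player. By convexity-concavity, $\varepsilon_{sad}(\bar z)$ is at most the sum of the two average regrets. Substituting $\gamma=\tau/\sqrt{nT}$ finishes the proof. $\square$

**Proof of Theorem 2.** We use linear functions of $x$; the argument for $y$ is identical. Fix a method with $N$ calls and accuracy $\varepsilon$. Let $x_1,\dots,x_N$ be the $x$-parts of its queries, and let $\hat x$ be the $x$-part of its output.

**Step 1 (Dimension).** Fix a value $a$ of the random vector in Fact 1. The functions $f_\pm=\pm4\varepsilon\langle a,x\rangle$ satisfy Assumption 2. At every point of $\mathcal X$ their optimization errors are nonnegative and sum to
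$$W=4\varepsilon\big(\max_{x\in\mathcal X}\langle a,x\rangle-\min_{x\in\mathcal X}\langle a,x\rangle\big)\ge4\varepsilon.$$
Let $P_\pm$ and $P_0$ be the laws of the transcript under $f_\pm$ and under the zero function. Then $2\varepsilon\ge W(1-\operatorname{TV}(P_+,P_-))$, so $\operatorname{TV}(P_+,P_-)\ge1/2$. The triangle and Pinsker inequalities imply
$$\frac18\le\operatorname{KL}(P_0\|P_\pm)=8\varepsilon^2\,\mathbb E_0\sum_t\langle a,x_t\rangle^2.$$
The law $P_0$ does not depend on $a$. Averaging over $a$ and using $\|x_t\|_2\le2$, we get $1/8\le32\varepsilon^2N/n_x$.

**Step 2 (Width).** Put $w_0=w(\mathcal X)$ and $\alpha=4\varepsilon/w_0$. Run the method on the random function $f=-\alpha\langle G,x\rangle$. This function is admissible when $\alpha\|G\|_*\le1$. In all cases the error is at most $2\alpha\|G\|_*$.

We have $\mathbb E\|G\|_*\le2w_0$. The dual norm is 1-Lipschitz, so the Gaussian Poincaré inequality gives $\mathbb E\|G\|_*^2\le4w_0^2+1\le11w_0^2$. The average error therefore satisfies
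$$\alpha\big(w_0-\mathbb E\langle G,\hat x\rangle\big)\le\varepsilon+2\alpha^2\,\mathbb E\|G\|_*^2\le\varepsilon+352\varepsilon^2\le2\varepsilon.$$
Hence $\mathbb E\langle G,\hat x\rangle\ge w_0/2$.

Given the random seed of the method and the previous answers, $G$ is Gaussian with covariance at most $I$. Each answer thus adds at most $\frac12\log(1+4\alpha^2)\le2\alpha^2$ to the mutual information. It follows that $\mathcal I:=I(G;\hat x)\le2\alpha^2N$.

Since $\|\hat x\|_2\le1$, the variational formula for relative entropy gives $s\,\mathbb E\langle G,\hat x\rangle\le\mathcal I+s^2/2$ for all $s>0$; compare [18]. Therefore
$$w_0/2\le\sqrt{2\mathcal I}\le2\alpha\sqrt N=8\varepsilon\sqrt N/w_0,$$
which is the claimed bound $N\ge w_0^4/(256\varepsilon^2)$. $\square$

## C Proofs for Section 3.2

**Proof of Theorem 3.** Fix an iteration and condition on $z=z_t$. Write $g=\nabla f(z)=(g^1,\dots,g^k,g^y)$. In this geometry,
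$$\|g\|_*=\max_i\|g^i\|_2+\|g^y\|_1/\sqrt k\le1.$$

**Step 1 (Probes).** Let $\delta(a)=\mathbb ED(a)-\langle g,a\rangle$. This is an odd function of $a$, and
$$\nabla\delta(a)=\mathbb E\Big[rK(r)\,\frac{\nabla f(z+\tau ra)+\nabla f(z-\tau ra)}2\Big]-g.$$
The kernel removes every non-constant term of $P_z$. Hence Assumption 3 gives
$$\|\nabla\delta(a)\|_*\le\kappa\tau^{\beta-1}=\eta\qquad(a\in\mathcal Z). \tag{11}$$
On $z+\mathcal Z$ we have $\|\nabla f\|_*\le2$. Since $\tau\le1$,
$$\mathbb ED(a)^2\le\kappa^2\Big(4+\frac1{2\tau^2}\Big)\le\Lambda.$$
The restriction $\delta_i$ of $\delta$ to block $i$ is odd and $\eta$-Lipschitz in the Euclidean norm. By Fact 2,
$$\mathbb E\,\delta_i(e)^2\le C\eta^2/d. \tag{12}$$
Thus the bias in a random direction has the same factor $d^{-1/2}$ as the signal $\langle g^i,e\rangle$.

**Step 2 (Selecting a block).** In a score of block $i$, write $\bar D_j=\langle g^i,e_j\rangle+\chi_j$. By (12) and the number of averaged probes, $\mathbb E\chi_j^2\le C\eta^2/d$.

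For a unit vector $\omega$, the variable $S=\frac dR\sum_j\langle\omega,e_j\rangle^2$ has mean one and variance at most $2/R$. Also $|\sqrt S-1|\le|S-1|$. The triangle inequality in $\mathbb R^R$ and $\|g^i\|_2\le1$ give
$$\mathbb E\big|\text{score}-\|g^i\|_2\big|\le\sqrt{2/R}+\Big(\frac dR\sum_j\mathbb E\chi_j^2\Big)^{1/2}\le C\eta.$$
By Fact 4, and because a failure costs at most one,
$$\max_i\|g^i\|_2-\mathbb E\|g^{\hat\imath}\|_2\le C\eta.$$
This step uses at most $Ck\eta^{-3}$ scores, hence at most $C\Lambda kd\,\eta^{-7}$ probes.

**Step 3 (The direction in that block).** Given $\hat\imath=i$, the bias of $\hat g^x$ is $d\,\mathbb E[\delta_i(e)e]$. For every unit vector $\omega$, (12) gives
$$d\,\mathbb E[\delta_i(e)\langle e,\omega\rangle]\le\sqrt{d\,\mathbb E\delta_i(e)^2}\le C\eta.$$
The total variance of $\hat g^x$ is at most $\eta^2$. So $\mathbb E\|\hat g^x-g^{\hat\imath}\|_2\le C\eta$.

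**Step 4 (The cube).** The density $p(s)=\cos^2(\pi s/2)$ vanishes at $\pm1$. It satisfies $-p'(s)/p(s)=\pi\tan(\pi s/2)$ and $\int_{-1}^1(p')^2/p=\pi^2$. Integration by parts gives
$$\mathbb E\hat g^y=g^y+\mathbb E\nabla_y\delta(0,\zeta/\sqrt k).$$
Each coordinate of $\hat g^y$ has variance at most $\pi^2\eta^2/k$. Together with (11), this gives
$$\mathbb E\|\hat g^y-g^y\|_1/\sqrt k\le(1+\pi)\eta.$$

**Step 5 (Convergence).** Minimizing an estimated linear function over a unit ball loses at most twice the estimation error in the dual norm. Steps 2–4 therefore imply
$$\mathbb E\langle g,s_t\rangle\le\min_{s\in\mathcal Z}\langle g,s\rangle+C_0\eta$$
for an absolute constant $C_0$. Put $\gamma_t=2/(t+2)$ and $h_t=\mathbb Ef(z_t)-\min_{\mathcal Z}f-C_0\eta$. Convexity, smoothness and $\|s_t-z_t\|\le2$ give
$$h_{t+1}\le(1-\gamma_t)h_t+2\gamma_t^2.$$
By induction, $h_t\le8/(t+2)$ for $t\ge1$. The final error is at most $(C_0+8)\eta$.

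The number of calls is at most $CT\Lambda\eta^{-2}(d^2+k^2+kd\,\eta^{-5})$. It remains to substitute $T=\lceil1/\eta\rceil$, $\Lambda\le C_\beta\eta^{-2/(\beta-1)}$ and $\eta=\varepsilon/(C_0+8)$. $\square$

**Proof of Theorem 4.**

**Step 1 (Admissibility).** On $\mathcal Z$, each block of $\nabla_x\varphi_s$ has Euclidean norm at most $\sqrt5\lambda$. The dual norm of $\nabla_y\varphi_s$ is
$$2\lambda\sum_i|u_i-b|\le(2+\sqrt2)\lambda.$$
So $\|\nabla\varphi_s\|_*\le6\lambda<1$. The gradient is $4\lambda$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$. Thus Assumption 2 holds.

**Step 2 (A small gap reveals the signs).** Define the unit vectors $\omega_i=(1,\,s_i/\sqrt{d-1})/\sqrt2$ and the point $x^*=(\omega_1,\dots,\omega_k)/k\in\mathcal X$. For every $y$ we have $\varphi_s(x^*,y)=-\lambda kb$. Also,
$$\frac{\langle s_i,v_i\rangle}{\sqrt{d-1}}=\sqrt2\langle\omega_i,x^i\rangle-u_i.$$
Maximizing (5) over the cube gives, for $(x,y)\in\mathcal Z$,
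$$\frac{\varepsilon_{sad}(x,y)}\lambda\ge\sum_i\big(2|u_i-b|+u_i-b\big)+2kb-\sqrt2\sum_i\langle\omega_i,x^i\rangle.$$
Since $2kb=\sqrt2\ge\sqrt2\sum_i\|x^i\|_2$, we obtain
$$\frac{\varepsilon_{sad}(x,y)}\lambda\ge\sum_i\Big[|u_i-b|+\sqrt2\big(\|x^i\|_2-\langle\omega_i,x^i\rangle\big)\Big]. \tag{13}$$

Let $H_i=\#\{j:s_{ij}v_{ij}\le0\}$. We claim that the $i$-th summand in (13) is at least $H_i/(8k(d-1))$.

If $u_i\le b/2$, the summand is at least $b/2\ge1/(8k)$, which suffices. Otherwise $\|x^i\|_2\ge b/2$, and
$$\|x^i\|_2-\langle\omega_i,x^i\rangle=\frac{\|x^i\|_2}2\Big\|\omega_i-\frac{x^i}{\|x^i\|_2}\Big\|_2^2\ge\frac b4\cdot\frac{H_i}{2(d-1)}.$$
Multiplying by $\sqrt2$ proves the claim.

With $J=k(d-1)$ and $H=\sum_iH_i$, we conclude that
$$\varepsilon_{sad}(x,y)\ge\frac{\lambda H}{8J}=\frac{4\varepsilon H}J.$$
An expected gap of at most $\varepsilon$ therefore forces $\mathbb EH\le J/4$.

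**Step 3 (Information).** Reversing $s_{ij}$ changes the function value by $2\lambda|v_{ij}|/\sqrt{d-1}$. On $\mathcal Q$, the squares of these changes sum to at most $A=16\lambda^2/(d-1)$. Fact 5 gives
$$N\ge\frac JA=\frac{k(d-1)^2}{2^{14}\varepsilon^2}.\qquad\square$$

## D Proofs for Section 3.3

**Proof of Theorem 5.** Since $\varepsilon\le1/400$, we have $k\ge2$. Also $k=\Theta(\varepsilon^{-2})$ and $k\varepsilon^{-5}\le d$.

Let $f\in\mathcal F_\beta$ be convex. We have $\|h\|_2\le\sqrt2\|h\|$ and $\|g\|_*\le\sqrt2\|g\|_2$. By Taylor's theorem, $2^{-\beta/2}f$ satisfies Assumptions 2 and 3. We simulate its oracle by scaling each answer and adding independent Gaussian noise to restore unit variance. Theorem 3, applied with accuracy $2^{-\beta/2}\varepsilon$, gives the upper bound, because $k^2+kd\,\varepsilon^{-5}\le2d^2$.

For the lower bound, consider the games (5). On $\mathcal Q$, their gradients in $u$, $v$ and $y$ have Euclidean norms at most $4\lambda\sqrt k$, $\lambda\sqrt k$ and $6\lambda\sqrt k$, respectively. Hence
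$$\|\nabla\varphi_s\|_2\le8\lambda\sqrt k=256\,\varepsilon\sqrt k\le1.$$
The Hessian has operator norm $2\lambda\sqrt k\le1$, and all higher derivatives vanish. So $\varphi_s\in\mathcal F_\beta$. Theorem 4 gives the lower bound $2^{-14}k(d-1)^2\varepsilon^{-2}\ge c\,d^2\varepsilon^{-4}$. $\square$
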